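# Characterization of the Exceptional Families of Monotone and Pseudomonotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which curves are exceptional families of variational inequalities on a closed convex set $X\subset R^n$. Let $\{x^\alpha\}_{\alpha\ge a}\subset X$, where $\|x^\alpha\|=\alpha$ and $a>\operatorname{dist}(0,X)$. This family is exceptional for some continuous pseudomonotone mapping if and only if $\|x^\alpha-x^\beta\|^2<\alpha^2-\beta^2$ whenever $\beta<\alpha$. Quasimonotone mappings give the same curves. We also find the exact additional conditions for gradients of $C^1$ pseudoconvex functions, for continuous monotone mappings, and for gradients of $C^1$ convex functions. For $X=R^n$ and $n\ge2$, the four classes of curves are all different. As applications, we describe all possible sets of limit directions and obtain a pseudomonotone complementarity problem in $R^3$ whose exceptional family has positive area.

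**Key Words.** Variational inequalities, exceptional families, generalized monotonicity, Tikhonov regularization, inverse problems.

## 1. Introduction

Exceptional families were devised by Smith (Ref. 1) and by Isac, Bulavski, and Kalashnikov (Ref. 2) for complementarity problems. Zhao, Han, and Qi (Ref. 3) defined them for variational inequalities. They proved that every unsolvable continuous problem has such a family, and that a solvable pseudomonotone problem has none. Bianchi, Hadjisavvas, and Schaible (Ref. 4) later compared the absence of exceptional families with coercivity conditions for quasimonotone problems.

In this literature, an exceptional family is an object to be ruled out. Yet, by Ref. 3, it is an exact certificate that a pseudomonotone problem is unsolvable. We ask what these certificates look like. Which families occur, and how much does a family reveal about the mapping that produced it?

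The points of an exceptional family solve Tikhonov regularizations of the problem. For monotone mappings, they are known to form a continuous path (Ref. 5, Chapter 12), and particular examples show that such paths can behave badly. Torralba (Ref. 6) and, with a $C^k$ convex function, Bolte and Pauwels (Ref. 7) constructed bounded paths of infinite length. Ji, Dudík, Schapire, and Telgarsky (Ref. 8) constructed an unbounded path whose direction does not converge.

The work closest to ours is that of Qian and Qian (Ref. 9), who fix a convex loss and seek a convex penalty producing a given path. For the loss $\|x\|^2$, their main necessary condition is our condition (C1) below. They realize finite sets exactly and continuous paths approximately. We shall see that (C1) does not suffice for exact realization by a convex function, and that it characterizes the pseudomonotone class instead.

We solve the exact realization problem for four classes of mappings. For a family $\{x^\alpha\}_{\alpha\ge a}\subset X$ with $\|x^\alpha\|=\alpha$ and $a>\operatorname{dist}(0,X)$, the answers are as follows.

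| Class of mappings | Necessary and sufficient condition |
|---|---|
| continuous pseudomonotone, or quasimonotone | (C1): $\Vert x^\alpha-x^\beta\Vert^2<\alpha^2-\beta^2$ for $\beta<\alpha$ |
| gradients of $C^1$ pseudoconvex functions | (C1), and $\Vert x^\alpha-x^\beta\Vert^2=o(\alpha-\beta)$ locally uniformly |
| continuous monotone | (C1), and the curve is of Sobolev class $W^{1,2}$ on bounded intervals |
| gradients of $C^1$ convex functions | the preceding line, and a separation condition (C4) at infinity |

The functions in this table are defined on open convex sets containing $X$. In every case, the realizing mapping can be constructed on all of $R^n$.

The constructions use the gluing method of Richberg (Ref. 10; see also Ref. 11), the averaging of resolvents (Ref. 12), and an extension theorem of Azagra and Mudarra (Ref. 13). Our choice of multipliers is a continuous relative of the Afriat construction in consumer theory (Ref. 14).

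Section 2 shows that exceptional points lie on a single curve and states our conditions. Section 3 treats the first two classes, and Section 4 treats the last two. Section 5 contains examples and the description of limit directions. Section 6 concludes.

## 2. Exceptional Curves for Variational Inequality Problems

Let $X\subset R^n$ be closed, convex, and unbounded, let $d_X=\operatorname{dist}(0,X)$, and let $F:X\to R^n$ be continuous. Problem VI$(X,F)$ asks for $x\in X$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in X$.

The mapping $F$ is monotone if $\langle F(y)-F(x),y-x\rangle\ge0$ for all $x,y$. It is pseudomonotone if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$, and quasimonotone if the same conclusion follows from $\langle F(x),y-x\rangle>0$.

A differentiable function $f$ on an open convex set is pseudoconvex if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$. Such a function is quasiconvex, and its gradient is pseudomonotone (Ref. 15).

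**Definition 2.1.** A point $x\in X$ is *exceptional*, with multiplier $\mu>0$, if
$$\langle F(x)+\mu x,\;y-x\rangle\ge0,\qquad\forall y\in X.\tag{1}$$
An *exceptional family* is a family of exceptional points whose norms tend to infinity.

When $X$ is given by differentiable convex constraints satisfying the Slater condition, the Karush–Kuhn–Tucker form of (1) is Definition 2.1 of Ref. 3.

**Theorem 2.1.** Let $F$ be continuous and quasimonotone on $X$. If $x,y$ are distinct exceptional points with $d_X<\|y\|\le\|x\|$, then
$$\langle y,x-y\rangle>0.\tag{2}$$
Hence, each sphere $\|x\|=\alpha>d_X$ contains at most one exceptional point. It contains exactly one if VI$(X,F)$ has no solution.

**Proof.** Since $\langle x,x-y\rangle>0$, (1) gives $\langle F(x),x-y\rangle<0$. Suppose that (2) fails. Choose $z\in X$ with $\|z\|<\|y\|$, and put $x_\varepsilon=x+\varepsilon(z-x)$ for $0<\varepsilon<1$. Then $\langle y,x_\varepsilon-y\rangle<0$, so (1) at $y$ gives $\langle F(y),x_\varepsilon-y\rangle>0$. By quasimonotonicity, $\langle F(x_\varepsilon),x_\varepsilon-y\rangle\ge0$. Letting $\varepsilon\to0$ yields a contradiction. Uniqueness follows because (2) forces $\|x\|>\|y\|$.

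The existence argument is that of Ref. 3. Let $B_\alpha$ be the closed ball of radius $\alpha$ about $0$, and let $x$ solve VI$(X\cap B_\alpha,F)$. Since $X$ meets the interior of $B_\alpha$, the sum rule for normal cones gives (1) with $\mu\ge0$ and $\mu(\alpha-\|x\|)=0$. If VI$(X,F)$ has no solution, then $\mu\ne0$. □

**Definition 2.2.** An *outgoing curve* in $X$ is a family $\{x^\alpha\}_{\alpha\ge a}\subset X$ with $a>d_X$ and $\|x^\alpha\|=\alpha$. No continuity is assumed. A mapping $F$ *realizes* the curve if every $x^\alpha$ is exceptional for VI$(X,F)$.

By Theorem 2.1, a continuous quasimonotone mapping that realizes a curve has no other exceptional points of norm at least $a$. If the mapping is pseudomonotone, the problem is also unsolvable, as in Theorem 3.8 of Ref. 3. Indeed, a solution $x^*$ would give $\langle F(x^\alpha),x^\alpha-x^*\rangle\ge0$, contrary to (1) for $\alpha>\|x^*\|$.

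For $a\le\beta<\alpha$, put
$$\rho=\rho(\beta,\alpha)=\|x^\alpha-x^\beta\|^2/(\alpha^2-\beta^2).$$
Then
$$2\langle x^\beta,x^\alpha-x^\beta\rangle=(\alpha^2-\beta^2)(1-\rho),\qquad 2\langle x^\alpha,x^\alpha-x^\beta\rangle=(\alpha^2-\beta^2)(1+\rho).\tag{3}$$
Thus, if $F$ realizes the curve with multipliers $\mu^\alpha$,
$$\begin{aligned}2\langle F(x^\alpha),x^\beta-x^\alpha\rangle&\ge\mu^\alpha(\alpha^2-\beta^2)(1+\rho),\\ 2\langle F(x^\beta),x^\beta-x^\alpha\rangle&\le\mu^\beta(\alpha^2-\beta^2)(1-\rho).\end{aligned}\tag{4}$$

We consider the following conditions on an outgoing curve.

- **(C1)** $\rho(\beta,\alpha)<1$ whenever $a\le\beta<\alpha$.
- **(C2)** For every $b>a$, $\rho(\beta,\alpha)\to0$ as $\alpha-\beta\to0$, uniformly for $a\le\beta<\alpha\le b$.
- **(C3)** On every interval $[a,b]$, the map $\alpha\mapsto x^\alpha$ is absolutely continuous with square-integrable derivative.
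- **(C4)** For every $b\ge a$, $\inf\{\langle x^\beta,x^\alpha-x^\beta\rangle:a\le\beta\le b,\ \alpha\ge b+1\}>0$.

Condition (C1) implies continuity. By (2) and (3), it is necessary for all the classes considered here. By the Cauchy–Schwarz inequality, (C3) implies (C2).

Write $u(\alpha)=x^\alpha/\alpha$. Under (C1), the closure of $\{u(\alpha)\}$ is a compact set of unit vectors with pairwise nonnegative inner products. Its convex hull therefore misses the origin, and there is a vector $e$ with
$$\langle e,u(\alpha)\rangle\ge1,\qquad\forall\alpha.\tag{5}$$

## 3. Conditions for Realization by Pseudomonotone Mappings

We shall fill $R^n$ with nested convex hypersurfaces, the one with label $\alpha$ touching the sphere of radius $\alpha$ at $x^\alpha$. Their normals will give the required mapping.

In the first two lemmas, the curve satisfies (C1). After a dilation, we may assume that $a=3$. Put $u(\alpha)=u(3)$ and $x^\alpha=\alpha u(3)$ for all real $\alpha<3$. Then (5) persists, and
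$$\langle u(\gamma),x^\tau\rangle>\gamma,\qquad\text{for all real }\gamma<\tau.\tag{6}$$
Let $D_\gamma$ be the closed convex hull of $\{x^\tau:\tau\ge\gamma\}$, and let
$$Z=\{(y,\alpha)\in R^n\times R:\ y\in D_\gamma\text{ for all }\gamma<\alpha\}.$$
The set $Z$ is closed and contains every $(x^\alpha,\alpha)$. If it contains $(y,\alpha)$, it contains $(y,\beta)$ for all $\beta<\alpha$.

**Lemma 3.1.** Let $(y,\alpha)\in Z$, and let $\ell$ be affine with $\ell(x^\tau)<0$ for all $\tau\ge\alpha$. Then $\ell(y)<0$.

**Proof.** By continuity, there is $\gamma<\alpha$ such that $\ell(x^\tau)<0$ for all $\tau\ge\gamma$. The point $y$ is a limit of convex combinations $y_k$ of these $x^\tau$. The numbers $\langle e,y_k\rangle$ are bounded, while $\langle e,x^\tau\rangle$ is bounded below on $[\gamma,\infty)$ and tends to infinity. Hence, there is $b$ such that each $y_k$ gives weight at least $1/2$ to the indices $\tau\le b$. It follows that
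$$\ell(y)\le\tfrac12\max_{\gamma\le\tau\le b}\ell(x^\tau)<0.\qquad\square$$

The *slopes* of a function $g(y,\alpha)$ are the quotients $[g(y,\alpha')-g(y,\alpha)]/(\alpha'-\alpha)$. We say that they tend to $1$ at $z_0$ if they do so when both $(y,\alpha)$ and $(y,\alpha')$ tend to $z_0$.

**Lemma 3.2.** There is a continuous function $g:R^n\times R\to R$, convex in $y$ and nondecreasing in $\alpha$, with the following properties.

- **(P1)** $g(y,\alpha)\ge\alpha-\langle u(\alpha),y\rangle$, with equality if $\alpha\le1$.
- **(P2)** If $(y,\alpha)\in Z$, then $g(y,\alpha')<0$ for all $\alpha'<\alpha$.
- **(P3)** If $z_0=(y_0,\alpha_0)\in Z$ and $g(z_0)=0$, then $g(\cdot,\alpha_0)$ is differentiable at $y_0$, with gradient $-u(\alpha_0)$.

If (C2) holds, $g$ can be chosen so that its slopes tend to $1$ at every point $z_0$ as in (P3).

**Proof.** We use a set $T\subset R^2$ containing the diagonal and a nonnegative $C^1$ function $\omega(\beta,\gamma)$ that vanishes when $\beta=\gamma$ or $\gamma\le1$. Put
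$$\ell_{\beta\gamma}(y)=\gamma-\langle u(\beta)+\omega(\beta,\gamma)e,\;y\rangle.$$
We require each pair in $T$ to be of one of two types:

(a) $\omega(\beta,\gamma)=0$ and $u(\beta)=u(\gamma)$;

(b) $\ell_{\beta\gamma}(x^\tau)<0$ for all $\tau\ge\gamma$.

*Step 1. Choice of $T$ and $\omega$.* If (C2) is not assumed, take the diagonal and $\omega=0$. Under (C2), take $T=\{|\beta-\gamma|\le1\}$. For $\gamma\ge1$, define
$$q(\beta,\gamma)=\max\Big\{0,\ \sup_{\tau\ge\gamma}\big[\gamma/\tau-\langle u(\beta),u(\tau)\rangle\big]\Big\}\le2.$$
We claim that $q=o(h)$ as $h=|\beta-\gamma|\to0$, uniformly for $1\le\gamma\le b$.

Given $\varepsilon>0$, let $A=\max\{b+2,1/\varepsilon\}$. By (C2), there is $r\in(0,1/2]$ such that
$$\tfrac12\|u(\tau)-u(\beta)\|^2\le|\tau-\beta|/A,\qquad\text{if }\tau,\beta\le A,\ |\tau-\beta|\le2r.$$
Let $h\le r$. We bound the bracket in the definition of $q$ on three ranges.

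- If $\gamma\le\tau\le\gamma+r$, it equals $-(\tau-\gamma)/\tau+\frac12\|u(\tau)-u(\beta)\|^2$, which is at most $h/A$.
- If $\gamma+r\le\tau\le A$, it is negative for $\beta=\gamma$, by (6). By compactness, it stays negative for all sufficiently small $h$, uniformly in $\gamma$ and $\tau$.
- If $\tau\ge A$, (6) bounds it by $(\gamma-\beta)/\tau\le h/A$.

This proves the claim.

For each integer $j\ge2$, there is therefore a continuous nondecreasing function $\sigma_j$ on $[0,\infty)$, with $\sigma_j(0)=0$, such that $q(\beta,\gamma)<h\sigma_j(h)$ for $1\le\gamma\le j+1$ and $0<h\le1$. Let $\{\chi_j\}$ be a smooth partition of unity on $R$ subordinate to the intervals $(j-1,j+1)$, $j$ an integer. Set
$$\omega(\beta,\gamma)=\sum_{j\ge2}\chi_j(\gamma)\int_0^{2|\beta-\gamma|}\sigma_j(s)\,ds.$$
Diagonal pairs are of type (a). If $\gamma\ge2$ and $\beta\ne\gamma$, then $\omega>q$, so the pair is of type (b) by (5). If $\gamma<2$, then $u(\beta)=u(\gamma)$. Such a pair is of type (a) when $\omega=0$. Otherwise $\gamma>1$, and it is of type (b) by (5) and (6).

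*Step 2. Definition of $g$.* Put
$$g(y,\alpha)=\max\{\ell_{\beta\gamma}(y):(\beta,\gamma)\in T,\ \gamma\le\alpha\}.$$
For $\gamma\le1$, we have $\ell_{\beta\gamma}(y)=\gamma-\langle u(3),y\rangle$. The maximum may thus be restricted to $\min\{\alpha,1\}\le\gamma\le\alpha$. This index set is compact and depends continuously on $\alpha$. Hence, $g$ is continuous, convex in $y$, and nondecreasing in $\alpha$, and (P1) holds.

Let $(y,\alpha)\in Z$. By (6) and Lemma 3.1, $\ell_{\beta\gamma}(y)<0$ if $\gamma<\alpha$, and also if $\gamma=\alpha$ and the pair is of type (b). This gives (P2). It also shows that, at a point $z_0$ as in (P3), all maximizing affine functions have gradient $-u(\alpha_0)$. This gives (P3).

*Step 3. Slopes.* Assume (C2), and let $z_0$ be as in (P3). If $\alpha_0<2$, then $g(y,\alpha)=\alpha-\langle u(3),y\rangle$ near $z_0$. This is clear if $\alpha_0<1$. Otherwise, it follows from $\langle e,y_0\rangle>0$, which holds by Lemma 3.1.

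If $\alpha_0\ge2$, the only maximizing pair is $(\alpha_0,\alpha_0)$, where $\partial_\gamma\omega=0$. Given $\varepsilon\in(0,1)$, choose $\delta\in(0,1/2)$ so that $|\partial_\gamma\ell_{\beta\gamma}(y)-1|\le\varepsilon$ when $|\beta-\alpha_0|$, $|\gamma-\alpha_0|$, and $\|y-y_0\|$ are at most $\delta$. For $(y,\alpha)$ close to $z_0$, all maximizing pairs lie in this range, where $\ell_{\beta\gamma}(y)$ increases with $\gamma$. Therefore,
$$g(y,\alpha)=\max_{|\beta-\alpha_0|\le\delta}\ell_{\beta\alpha}(y)$$
near $z_0$, and the slopes there lie in $[1-\varepsilon,1+\varepsilon]$. □

The next lemma is a version of the Richberg gluing argument that keeps track of slopes.

**Lemma 3.3.** Let $H$ be continuous on an open set $U\subset R^n\times R$. Suppose that, on each closed ball in $U$, there is $c>0$ such that $H-c\|y\|^2$ is convex in $y$ and $H-c\alpha$ is nondecreasing in $\alpha$. Let $\eta>0$ be continuous on $U$, with $B(z,\eta(z))\subset U$ for all $z\in U$. Then there is $G\in C^\infty(U)$ such that
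$$H\le G\le H+\eta,\qquad\nabla_y^2G\succeq0,\qquad\partial_\alpha G>0.$$
Moreover, $\partial_\alpha G(z)$ is within $\eta(z)$ of the closed convex hull of the slopes of $H$ in $B(z,\eta(z))$.

**Proof.** Choose open balls $B_j=B(z_j,r_j)$ whose concentric halves cover $U$ and whose closed doubles form a locally finite family in $U$. Take them so small that $3r_j\le\eta_j:=\min_{\bar B_j}\eta$. Let $c_j$ be the constant for the closed double of $B_j$. Choose $\varepsilon_j>0$ with
$$\varepsilon_j\le c_j,\qquad2\varepsilon_jr_j<\min\{c_j,\eta_j\},\qquad\varepsilon_jr_j^2\le\eta_j,$$
and put $\delta_j=\varepsilon_jr_j^2/16$. Let $H_j$ be a mollification of $H$, of radius less than $r_j$, with $|H_j-H|\le\delta_j$ on $\bar B_j$. Then
$$h_j(z)=H_j(z)+\varepsilon_j\big(r_j^2/2-\|z-z_j\|^2\big)$$
satisfies all the required conditions on derivatives in $B_j$. In addition, $h_j-\delta_j>H$ on the half ball, $h_j+\delta_j<H$ near $\partial B_j$, and $h_j+\delta_j\le H+\eta$ on $B_j$.

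Let $\xi_j$ be independent random variables with a smooth density supported in $[-1,1]$, and define
$$G(z)=E\Big[\max_{j:\,z\in B_j}\big(h_j(z)+\delta_j\xi_j\big)\Big].$$
The maximum lies in $(H,H+\eta]$, so the index $j$ plays no role near $\partial B_j$. Locally, therefore, $G=M(h_{j_1},\dots,h_{j_k})$, where $M$ is a mollified maximum. The function $M$ is smooth and convex, and its partial derivatives are nonnegative with sum $1$. All the assertions follow from the chain rule. □

**Theorem 3.1.** For an outgoing curve in $X$, the following statements are equivalent:

(i) it is realized by a continuous quasimonotone mapping on $X$;

(ii) it is realized by a continuous pseudomonotone mapping on $R^n$;

(iii) it satisfies (C1).

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 2.1. Assume (iii), and let $U$ be the complement of $Z$.

*Step 1. Making $g$ strictly convex and increasing on $U$.* Let $\theta$ be smooth, zero on $(-\infty,0]$, and such that $\theta''>0$ on $(0,\infty)$. Given $(\bar y,\bar\alpha)\in U$, there are $\gamma<\bar\alpha$ and an affine $\ell$ with $\ell\le0$ on $D_\gamma$ and $\ell(\bar y)>0$.

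By (5), the functions $\langle v,\cdot\rangle$ with $\|v-e\|\le1$ have a common lower bound $m$ on $D_\gamma$. For small $\varepsilon>0$, all the functions $\ell+\varepsilon(m-\langle v,\cdot\rangle)$ share the two properties of $\ell$. Their gradients fill a ball, so we may select $\ell_1,\dots,\ell_n$ among them with independent gradients. The function
$$\theta(\alpha-\gamma)\sum_{i=1}^n\theta(\ell_i(y))$$
is nonnegative, convex in $y$, nondecreasing in $\alpha$, and zero on $Z$. Near $(\bar y,\bar\alpha)$, its Hessian in $y$ is positive definite and its derivative in $\alpha$ is positive.

Countably many such neighborhoods cover $U$. Summing the corresponding functions with sufficiently small positive coefficients gives a smooth $W\ge0$ with
$$W=0,\ \nabla W=0\ \text{ on }Z,\qquad\nabla_y^2W\succ0,\ \partial_\alpha W>0\ \text{ on }U.$$
The function $W$ is convex in $y$ and nondecreasing in $\alpha$ everywhere.

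*Step 2. Smoothing.* Apply Lemma 3.3 to $H=g+W$, with
$$\eta(z)=\tfrac12\min\{1,\operatorname{dist}(z,Z)\}^2,$$
and put $G=H$ on $Z$. The resulting function is continuous on $R^n\times R$.

For fixed $\alpha$, the function $G(\cdot,\alpha)$ has a local affine support at every point. On $U$, this follows from local convexity. On $Z$, it follows from $G\ge H$ and the convexity of $H(\cdot,\alpha)$. A continuous function with this property is convex.

For fixed $y$, the function $G(y,\cdot)$ agrees with $g(y,\cdot)$ on the initial interval where $(y,\alpha)\in Z$, and increases strictly afterward. By (P1), it takes both signs. It has only one zero. Indeed, two zeros $\beta<\alpha$ would make it constant on $[\beta,\alpha]$, so that $(y,\alpha)\in Z$, and (P2) would give $G(y,\beta)<0$.

Call this zero $\varphi(y)$. Then $G(y,\alpha)$ has the sign of $\alpha-\varphi(y)$, and so $\varphi$ is continuous. By (P1) and (P2), $\varphi(x^\alpha)=\alpha$.

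*Step 3. The mapping.* Define
$$F(y)=\nabla_yG(y,\alpha)\big|_{\alpha=\varphi(y)}.$$
This gradient exists when $(y,\varphi(y))\in U$. When $(y,\varphi(y))\in Z$, it exists and equals $-u(\varphi(y))$, by (P3) and the quadratic bound on $G-H$. In particular, $F(x^\alpha)=-x^\alpha/\alpha$ for $\alpha\ge a$, so $F$ realizes the curve.

If $y_k\to y$, the convex functions $G(\cdot,\varphi(y_k))$ converge locally uniformly to $G(\cdot,\varphi(y))$. The vectors $F(y_k)$ are therefore bounded, and their cluster points are subgradients of the limit at $y$. Hence, $F$ is continuous.

Finally, let $\langle F(y),y'-y\rangle\ge0$. Convexity gives $G(y',\varphi(y))\ge0$, that is,
$$\varphi(y')\le\varphi(y).\tag{7}$$
Thus $G(y,\varphi(y'))\le0$, and convexity gives $\langle F(y'),y-y'\rangle\le0$. So $F$ is pseudomonotone. □

The function $\varphi$ need not be differentiable. The next result identifies the obstruction to finding a $C^1$ potential.

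**Theorem 3.2.** An outgoing curve in $X$ is realized by the gradient of a $C^1$ pseudoconvex function on an open convex set containing $X$ if and only if it satisfies (C1) and (C2). The function can then be chosen on all of $R^n$.

**Proof.** *Sufficiency.* Carry out the preceding construction with the last assertion of Lemma 3.2, and put $f=-\varphi$. Let $z_0=(y_0,\varphi(y_0))$. If $z_0\in U$, the implicit function theorem shows that $f$ is smooth near $y_0$, with $\nabla f=F/\partial_\alpha G$.

Suppose that $z_0\in Z$. The slopes of $H$ tend to $1$ at $z_0$. By Lemma 3.3, $\partial_\alpha G(z)\to1$ as $z\to z_0$ in $U$. A segment parallel to the $\alpha$-axis consists of at most one piece in $Z$ and one piece in $U$. Hence, the slopes of $G$ tend to $1$ at $z_0$. The subgradients of $G$ in $y$ tend to $F(y_0)$ there. Expanding
$$0=G(y',\varphi(y'))-G(y,\varphi(y))$$
as $y,y'\to y_0$, we obtain
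$$0=\langle F(y_0),y'-y\rangle+o(\|y'-y\|)+(1+o(1))\big(\varphi(y')-\varphi(y)\big).$$
Thus $f$ is strictly differentiable at $y_0$, with gradient $F(y_0)$.

Being strictly differentiable everywhere, $f$ is $C^1$. Its gradient is a positive multiple of $F$ at each point, so it realizes the curve. By (7), $f$ is pseudoconvex.

*Necessity.* Condition (C1) holds by Theorem 2.1. Fix $\alpha_0\ge a$, and put $v=\nabla f(x^{\alpha_0})$. Since $\alpha_0>d_X$, (1) gives $v\ne0$. For $p,q\to x^{\alpha_0}$, there is $s$ with
$$f(q-sv)=f(p),\qquad s=(1+o(1))\,(f(q)-f(p))/\|v\|^2.$$
Quasiconvexity gives $\langle\nabla f(p),q-sv-p\rangle\le0$, and hence
$$\langle\nabla f(p),q-p\rangle\le(1+o(1))(f(q)-f(p)).$$
Apply this to $x^\alpha$ and $x^\beta$ in both orders, and use (4). We get
$$\mu^\alpha(1+\rho)\le(1+o(1))\,\mu^\beta(1-\rho),\qquad\beta<\alpha,\quad\beta,\alpha\to\alpha_0.\tag{8}$$
In particular, $\mu^\alpha\le(1+o(1))\mu^\beta$. It follows that the multipliers are bounded above and away from zero near $\alpha_0$. It also follows that, on each side of $\alpha_0$, their upper limit does not exceed their lower limit. So they have positive finite one-sided limits.

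Now (8) gives $\rho(\beta,\alpha)\to0$ when $\beta,\alpha\to\alpha_0$ from the same side. By continuity, either parameter may equal $\alpha_0$. For $\beta<\alpha_0<\alpha$, we have
$$\rho(\beta,\alpha)\le2\max\{\rho(\beta,\alpha_0),\rho(\alpha_0,\alpha)\}.$$
Thus $\rho\to0$ at every point of the diagonal, and compactness gives (C2). □

## 4. Conditions for Realization by Monotone Mappings

In this section, put
$$t_0=a^2,\qquad y(t)=x^{\sqrt t},\qquad r=r(s,t)=\|y(t)-y(s)\|^2/(t-s).$$
Thus $r(s,t)=\rho(\sqrt s,\sqrt t)$. By a theorem of F. Riesz (Ref. 16), (C3) holds if and only if, for each compact interval, the sums $\sum_ir(t_{i-1},t_i)$ over its partitions are bounded.

The curve does not come with multipliers, so we first construct them.

**Lemma 4.1.** Assume (C1) and (C3). There is a continuous function $\mu$, with $0<\mu(t)\le\exp(t_0-t)$, such that
$$\mu(t)(1+r)<\mu(s)(1-r),\qquad t_0\le s<t.\tag{9}$$
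If (C4) also holds, $\mu$ can be chosen so that
$$\mu(t)(1+r)<\frac1{t-s}\int_s^t\mu(\tau)\,d\tau<\mu(s)(1-r),\qquad t_0\le s<t.\tag{10}$$

**Proof.** Let
$$M(\tau)=\sup\{\|y(t)-y(s)\|/(t-s):t_0\le s\le\tau\le t,\ s<t\}.$$
By (C1), the quotients with $t-s\ge1$ are less than $1$. The Hardy–Littlewood maximal theorem, applied to $\|y'\|$ on bounded intervals, therefore shows that $M^2$ is locally integrable.

Call a pair $s<t$ *wide* if $r>1/2$. By (C2), the difference $t-s$ is bounded away from zero over wide pairs with bounded $s$. By (C1) and compactness, the nondecreasing function
$$L_1(\tau)=\sup\left\{\frac{\log(2/(1-r))}{\min\{1,t-s\}}:(s,t)\text{ wide},\ t\le\tau+1\right\}$$
is finite. If (C4) holds, then by (3) so is the nondecreasing function
$$L_2(\tau)=\sup\left\{\frac1{(t-s)(1-r)}:(s,t)\text{ wide},\ s\le\tau\right\}.$$
Empty suprema are taken to be zero, and we put $L_2=0$ if (C4) is not assumed. Define
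$$\mu(t)=\exp\Big(-\int_{t_0}^t\big(1+4M^2+L_1+L_2\big)\,d\tau\Big).$$

Fix $s<t$, and let $\bar\mu$ be the mean of $\mu$ on $[s,t]$. On this interval, $M^2\ge r/(t-s)$. Hence, for $s<\tau<t$,
$$\mu(t)\Big(1+4r\frac{t-\tau}{t-s}\Big)<\mu(\tau)<\mu(s)\exp\Big(-4r\frac{\tau-s}{t-s}\Big).$$
Taking means and using $\tanh(2r)\le2r$, we obtain
$$\mu(t)(1+2r)<\bar\mu<\mu(s)\frac{1-\exp(-4r)}{4r}\le\frac{\mu(s)}{1+2r}.$$
This proves the left inequality in (10) for all pairs. If $r\le1/2$, then $1/(1+2r)\le1-r$, so (9) and (10) both hold.

For a wide pair, the integral of $L_1$ over $[\max\{s,t-1\},t]$ is at least $\log(2/(1-r))$. This gives (9). Under (C4), we also have
$$\int_s^t\mu\,d\tau<\frac{\mu(s)}{1+L_2(s)}<\mu(s)(t-s)(1-r),$$
which completes (10). □

Put $w(t)=-\mu(t)y(t)$. Then $w(t)\to0$ as $t\to\infty$. By (3) and (9),
$$\langle w(t)-w(s),\,y(t)-y(s)\rangle>0,\qquad s\ne t.\tag{11}$$
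A maximal monotone extension of these data could be multivalued. The next lemma provides a continuous one.

**Lemma 4.2.** Under (C1) and (C3), there is a continuous monotone mapping $F:R^n\to R^n$ with $F(y(t))=w(t)$ for all $t\ge t_0$.

**Proof.** Let $S=\{(y(t),w(t)):t\ge t_0\}$. Let $\mathcal J$ be the convex set of maps $J:R^n\to R^n$ that satisfy
$$\|Jp-Jq\|^2\le\langle Jp-Jq,p-q\rangle,\qquad\forall p,q,$$
and $J(x+w)=x$ for $(x,w)\in S$. By the Minty theorem (Ref. 17, Chapter 12), every monotone set containing $S$ lies in $\{(Jp,p-Jp):p\in R^n\}$ for some $J\in\mathcal J$.

*Step 1. For $p\ne q$, some $J\in\mathcal J$ satisfies $Jp\ne Jq$.* Suppose not. Take any $J\in\mathcal J$, and put
$$z=Jp=Jq,\qquad v=p-z,\qquad v'=q-z,\qquad S'=S\cup\{(z,v')\}.$$
The set $S'\cup\{(z+h,v-h)\}$ is monotone for $h=0$. By our supposition and the Minty theorem, it is monotone for no $h\ne0$.

For $(x,w)\in S'$, write $\xi=x-z$ and $\zeta=w-v$. Then
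$$\langle z+h-x,\,v-h-w\rangle=\langle\xi,\zeta\rangle+\langle h,\xi-\zeta\rangle-\|h\|^2.\tag{12}$$
Let $K$ be the set of cluster points of $u(\alpha)$ as $\alpha\to\infty$. The pairs
$$(A,B)=\frac{(\langle\xi,\zeta\rangle,\ \xi-\zeta)}{1+\|x\|},\quad(x,w)\in S',\qquad\text{and}\qquad(A,B)=(-\langle k,v\rangle,\,k),\quad k\in K,$$
together form a compact set on which $A\ge0$.

The origin lies in the convex hull of the vectors $B$ with $A=0$. Otherwise, some unit vector $h$ would have $\langle h,B\rangle>0$ for all these vectors. Compactness would then give $A+\varepsilon\langle h,B\rangle\ge\varepsilon^2$ on the whole set, for small $\varepsilon>0$. By (12), the set $S'\cup\{(z+\varepsilon h,v-\varepsilon h)\}$ would be monotone, which is impossible.

We thus obtain a nontrivial relation
$$\sum_i\lambda_i\xi_i+d=\sum_i\lambda_i\zeta_i=:\sigma.$$
Here $\lambda_i>0$, the pairs $(x_i,w_i)\in S'$ are distinct, and $\langle\xi_i,\zeta_i\rangle=0$. The vector $d$ is a nonnegative combination of elements of $K$, and $\langle d,v\rangle=0$. By (5), at least one index $i$ is present.

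Monotonicity of $S'$ and $w(t)\to0$ give $\langle k,w\rangle\le0$ for all $k\in K$ and $(x,w)\in S'$. Computing as in the classical proof of the Kirszbraun theorem,
$$\|\sigma\|^2=-\sum_{i<j}\lambda_i\lambda_j\langle x_i-x_j,w_i-w_j\rangle+\sum_i\lambda_i\langle d,w_i\rangle\le0.$$
So $\sigma=0$, and every term on the right vanishes. By (11), at most one of the pairs belongs to $S$. Since $v\ne v'$, the pair $(z,v')$ cannot be the only one. Hence, there is $(x_1,w_1)\in S$ with
$$x_1=z-d_1,\qquad w_1=v+\kappa_1(v-v'),\qquad\langle d_1,w_1\rangle=0,$$
where $\kappa_1\ge0$ and $d_1$ is a nonnegative combination of elements of $K$. Exchanging $p$ and $q$ gives, in the same way, $(x_2,w_2)\in S$ with
$$x_2=z-d_2,\qquad w_2=v'+\kappa_2(v'-v),\qquad\langle d_2,w_2\rangle=0.$$
Then $w_1\ne w_2$, while
$$\langle x_1-x_2,w_1-w_2\rangle=\langle d_2,w_1\rangle+\langle d_1,w_2\rangle\le0.$$
This contradicts (11).

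*Step 2. Averaging.* The open sets $\{(p,q):Jp\ne Jq\}$, $J\in\mathcal J$, cover $\{p\ne q\}$. Let $J_1,J_2,\dots$ give a countable subcover.

There is also $J_0\in\mathcal J$ for which $p-J_0p$ is bounded. To see this, let $\mathcal A$ be a maximal monotone extension of $S$. Let $N$ be the normal cone mapping of a closed ball containing every $w(t)$ in its interior. The domain of $\mathcal A^{-1}$ meets the interior of that ball, so $(\mathcal A^{-1}+N)^{-1}$ is maximal monotone by the sum theorem (Ref. 17, Chapter 12). This operator extends $S$ and has bounded range. Take $J_0$ to be its resolvent.

All members of $\mathcal J$ are nonexpansive and agree at one point. Hence, $J=\sum_{k\ge0}2^{-k-1}J_k$ converges and belongs to $\mathcal J$. We have $\langle Jp-Jq,p-q\rangle>0$ for $p\ne q$, and
$$\langle Jp,p\rangle\ge\|p\|^2/2-c\|p\|$$
for some $c$. Thus $J$ is continuous, injective, and coercive, so it is a homeomorphism of $R^n$. The mapping $F=J^{-1}-I$ has the required properties. □

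**Theorem 4.1.** An outgoing curve in $X$ is realized by a continuous monotone mapping on $X$ if and only if it satisfies (C1) and (C3). The mapping can then be chosen on all of $R^n$.

**Proof.** Sufficiency follows from Lemma 4.2. Conversely, monotonicity and (4) give $\mu^\alpha(1+\rho)\le\mu^\beta(1-\rho)$. Thus (C1) holds, and
$$2\rho(\beta,\alpha)\le\log\frac{1+\rho}{1-\rho}\le\log\mu^\beta-\log\mu^\alpha.\tag{13}$$
The right side telescopes over partitions, so the Riesz criterion gives (C3). □

For convex functions, we use the following case of a theorem of Azagra and Mudarra.

**Lemma 4.3.** See Ref. 13 (Corollary 1.4 of the first arXiv version). Let $E\subset R^n$ and $m:E\to R$. Let $w:E\to R^n$ be bounded and continuous, and suppose that the differences of its values span $R^n$. Suppose that
$$\Gamma(x,z):=m(x)-m(z)-\langle w(z),x-z\rangle\ge0,\qquad\forall x,z\in E.$$
Suppose also that $w(x_k)-w(z_k)\to0$ whenever $x_k,z_k\in E$, the sequence $\{x_k\}$ is bounded, and $\Gamma(x_k,z_k)\to0$. Then some $C^1$ convex function $f$ on $R^n$ satisfies $f=m$ and $\nabla f=w$ on $E$.

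**Theorem 4.2.** An outgoing curve in $X$ is realized by the gradient of a $C^1$ convex function on an open convex set containing $X$ if and only if it satisfies (C1), (C3), and (C4). The function can then be chosen on all of $R^n$.

**Proof.** *Necessity.* Theorem 4.1 gives (C1) and (C3). For $\beta<\alpha$, convexity and (4) give
$$0<f(x^\beta)-f(x^\alpha)\le\mu^\beta\langle x^\beta,x^\alpha-x^\beta\rangle.$$
By (13), $\mu^\beta\le\mu^a$. The infimum in (C4) is therefore at least $[f(x^b)-f(x^{b+1})]/\mu^a>0$.

*Sufficiency.* Take $\mu$ satisfying (10). At $y(t)$, prescribe the gradient $w(t)=-\mu(t)y(t)$ and the value
$$m(t)=\tfrac12\int_t^\infty\mu(\tau)\,d\tau.$$
By (3), the two inequalities in (10) say precisely that $\Gamma(y(s),y(t))>0$ for all $s\ne t$.

If $s$ stays bounded and $t\to\infty$, then $\Gamma(y(s),y(t))-m(s)\to0$, while $m(s)$ stays away from zero. Suppose that $\{s_k\}$ is bounded and $\Gamma(y(s_k),y(t_k))\to0$. Then $\{t_k\}$ is bounded, and $s_k-t_k\to0$ by compactness. Hence, $w(s_k)-w(t_k)\to0$.

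Since $w(t)\to0$, the differences of the values of $w$ span the same subspace $V$ as the curve. Apply Lemma 4.3 in $V$, and compose the resulting function with the orthogonal projection onto $V$. □

The curves that separate Theorem 3.1 from Theorem 4.1 cannot come from Lipschitz data.

**Corollary 4.1.** Let $F$ be locally Lipschitz and quasimonotone on an open convex set containing $X$. Every outgoing curve realized by $F$ is also realized by a continuous monotone mapping on $R^n$.

**Proof.** Fix $\alpha_0\ge a$, and put $v=F(x^{\alpha_0})\ne0$. Let $p=x^\beta$ and $q=x^\alpha$, with $\beta<\alpha$ close to $\alpha_0$. Put
$$P=\langle F(p),q-p\rangle,\qquad s=P/\langle F(p),v\rangle,\qquad q'=q-sv.$$
Then $\langle F(p),q'+\varepsilon v-p\rangle>0$ for $\varepsilon>0$. Quasimonotonicity and continuity give $\langle F(q'),q'-p\rangle\ge0$. Hence, for a local constant $c$,
$$\langle F(q),q-p\rangle\ge\langle F(q)-F(q'),q'-p\rangle+s\langle F(q),v\rangle\ge P-c|P|\,\|q-p\|.$$
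The left side is negative by (4), so $P<0$ once $c\|q-p\|<1$. Using (4) again,
$$\mu^\alpha(1+\rho)\le(1+c\|q-p\|)\,\mu^\beta(1-\rho).$$
Take logarithms and use $c\|q-p\|\le\rho+c^2(\alpha^2-\beta^2)/4$. This gives
$$\rho\le\log\mu^\beta-\log\mu^\alpha+c^2(\alpha^2-\beta^2)/4.$$
The Riesz criterion applies near each $\alpha_0$, so (C3) holds. Now use Theorems 2.1 and 4.1. □

## 5. Examples and Limit Directions

We first show that the four classes of curves are different for $X=R^n$, $n\ge2$. Suppose that unit vectors $v(\tau)$, $\tau\ge0$, satisfy
$$\|v(\tau)-v(\sigma)\|^2\le\min\{1,|\tau-\sigma|\}.\tag{14}$$
Then $x^\alpha=\alpha v(\log\alpha)$, $\alpha\ge1$, satisfies (C1). Indeed, with $h=\log(\alpha/\beta)>0$,
$$\langle u(\beta),u(\alpha)\rangle\ge1-\tfrac12\min\{1,h\}>\exp(-h)=\beta/\alpha.$$

**Example 5.1.** Let $v=(\cos\vartheta,\sin\vartheta)$ with $\vartheta(\tau)=\min\{1,\sqrt\tau\}$. Then (14) holds, but (C2) fails at $\alpha=1$. This curve is realized by a continuous pseudomonotone mapping, but not by the gradient of a $C^1$ pseudoconvex function.

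**Example 5.2.** Take instead
$$\vartheta(\tau)=\int_0^{\min\{\tau,1/3\}}\frac{ds}{2\sqrt{s\log(1/s)}}.$$
This function is concave and nondecreasing, so $|\vartheta(\tau)-\vartheta(\sigma)|\le\vartheta(|\tau-\sigma|)$. Moreover, $\vartheta(h)\le\min\{1,\sqrt h\}$, and $\vartheta(h)=o(\sqrt h)$ as $h\to0$. Thus (C1) and (C2) hold. Since $\vartheta'$ is not square-integrable near $0$, (C3) fails. This curve is realized by the gradient of a $C^1$ pseudoconvex function, but not by a continuous monotone mapping.

**Example 5.3.** Let $z(t)=(1+\psi(t),\,t)$ for $t\ge0$, where $\psi(t)=t/(1+t^2)\le1/2$. For $s<t$,
$$\frac{\langle z(s),z(t)-z(s)\rangle}{t-s}=s+\frac{(1+\psi(s))(1-st)}{(1+s^2)(1+t^2)}>s-\frac34s\ge0.$$
The same estimate with $t=s$ shows that $\|z(t)\|$ has positive derivative. Parametrized by its norm, the curve is smooth and satisfies (C1). However,
$$\langle z(0),z(t)-z(0)\rangle=\psi(t)\to0,$$
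so (C4) fails. This curve is realized by a continuous monotone mapping, but not by the gradient of a $C^1$ convex function.

**Example 5.4.** The Hilbert curve maps $[0,1]$ onto a square and is Hölder continuous with exponent $1/2$. Compose it with a bi-Lipschitz map of the square onto a sufficiently small patch of the unit sphere in $R^3_+$, and keep it constant for $\tau\ge1$. The result satisfies (14).

By Theorem 3.1, there is an unsolvable continuous pseudomonotone complementarity problem on $R^3_+$ whose exceptional directions $u(\alpha)$, $1\le\alpha\le3$, fill this patch. Since radial projection is Lipschitz outside the unit ball, the exceptional curve has positive two-dimensional Hausdorff measure.

This is the extreme case. Subdividing the parameter interval shows that bounded arcs have finite two-dimensional measure under (C1), and zero two-dimensional measure under (C2). Under (C3), they have finite length.

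In contrast, the four classes admit the same sets of limit directions. The following theorem describes all the ways in which the nonconvergence found in Ref. 8 can occur in these classes.

**Theorem 5.1.** For a set $K$ of unit vectors in $R^n$, the following statements are equivalent:

(i) $K$ is the set of cluster points of $x^\alpha/\alpha$, as $\alpha\to\infty$, for an outgoing curve realized by a continuous quasimonotone mapping on some $X$;

(ii) the same holds with $X=R^n$ and the gradient of a $C^1$ convex function;

(iii) $K$ is nonempty, compact, and connected, and $\langle k,k'\rangle\ge0$ for all $k,k'\in K$.

**Proof.** Clearly (ii) implies (i). Under (i), $K$ is the intersection of the nested compact connected sets $\operatorname{cl}\{u(\alpha):\alpha\ge b\}$, and (C1) gives the inequality in (iii).

Assume (iii). As in (5), choose $e$ with $\langle e,k\rangle\ge1$ on $K$. Fix a base point in $K$. Since $K$ is compact and connected, for each $j$ there is a closed polygon through the base point whose edges have length at most $1/j$ and whose vertices form a $1/j$-net in $K$.

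Traverse these polygons in succession, one edge per unit time. This gives a Lipschitz path $p(\tau)$ in the convex hull of $K$, with cluster set $K$. Put
$$v(\tau)=\frac{p(\tau)+e/(1+\tau)}{\|p(\tau)+e/(1+\tau)\|}.$$
This path also has cluster set $K$, and it is Lipschitz with some constant $\Lambda\ge1$. For $\tau\ge\sigma$,
$$\langle v(\sigma),v(\tau)\rangle\ge\kappa(\sigma):=(1+\sigma)^{-1}(1+\|e\|)^{-2}.\tag{15}$$
Choose $N\ge\Lambda$ so large that $\exp(-N(1+2\sigma)/\Lambda)<\kappa(\sigma)$ for all $\sigma\ge0$. Define
$$\alpha(\tau)=\exp(N(\tau+\tau^2)),\qquad x^{\alpha(\tau)}=\alpha(\tau)v(\tau).$$
This curve is locally Lipschitz, so it satisfies (C3).

Let $h=\tau-\sigma>0$. If $h\le1/\Lambda$, then
$$\langle v(\sigma),v(\tau)\rangle\ge1-\Lambda h/2>\exp(-\Lambda h)\ge\alpha(\sigma)/\alpha(\tau).$$
If $h>1/\Lambda$, the inequality $\langle v(\sigma),v(\tau)\rangle>\alpha(\sigma)/\alpha(\tau)$ follows from (15) and the choice of $N$. This proves (C1).

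By (15), $\langle x^\beta,x^\alpha\rangle\to\infty$ as $\alpha\to\infty$, uniformly for bounded $\beta$. Together with (C1) and compactness, this gives (C4). Theorem 4.2 now yields (ii). □

## 6. Conclusions

Beyond any radius larger than $\operatorname{dist}(0,X)$, the exceptional points of an unsolvable continuous pseudomonotone problem form one curve, and the single inequality (C1) describes all curves that arise. The existence of a $C^1$ pseudoconvex potential, monotonicity, and the existence of a $C^1$ convex potential impose successively stronger restrictions, each of which we have determined exactly. Under these restrictions, all sets of limit directions allowed by (C1) still occur.

We have not treated bounded regularization paths, potentials of class $C^k$ with $k\ge2$, or P-functions. The realization problem can be posed in each of these settings.
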